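# The index of the Hessian of deep networks and its kernel dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wide deep network, the indefinite part of the Hessian of the loss vanishes in operator norm, and its limiting moments do not reveal how many eigenvalues are negative. We determine this number, the index, throughout training. An algebraic formula shows that, up to an error independent of the width, every hidden layer but the last contributes equally many positive and negative eigenvalues. At width $w$, we deduce that the index is $\iota w+\sqrt w\,J+o(\sqrt w)$, with $\iota$ explicit. The correction $J$ is a Brownian field on the directions of the residual at initialization, and it follows a linear kernel equation during training. In the mean-field limit, the same kernel gives the initial rate at which a macroscopic number of eigenvalues change sign.

## 1 Introduction

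The number of negative eigenvalues of the Hessian is a basic measure of the non-convexity of a loss surface. For deep neural networks (DNNs) it has mostly been studied through experiments and random matrix models (Dauphin et al., 2014; Pennington & Bahri, 2017; Geiger et al., 2019).

Jacot et al. (2020) analyze the Hessian of a wide DNN through the decomposition $H=I+S$. The matrix $I$ is positive semi-definite and is described by the Neural Tangent Kernel (NTK). The matrix $S$ has many small eigenvalues of both signs. They observe that its spectrum is asymmetric, and that the asymmetry has dynamics of its own: $\mathrm{Tr}\,S=G^T\nabla C$, where $C$ is the cost and $G$ is a Gaussian vector at initialization that then follows a kernel equation $\partial_tG=-\tilde\Lambda\nabla C$.

The trace weighs each eigenvalue by its size. What happens if one only counts them? How many eigenvalues lie on each side of zero, which layers produce the difference, and does this difference also follow a kernel equation?

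Moments cannot settle this, since the count is discontinuous at zero and all eigenvalues of $S$ tend to zero. We use instead the invariance of the count under non-orthogonal changes of coordinates.

### 1.1 Contributions

We consider fully connected networks with one output, at least two hidden layers, and a smooth increasing nonlinearity such as softplus, tanh or arctan. There are $N$ datapoints and $L$ layers of weights.

- **An index formula.** At any parameter value where the forward and backward signals have full rank, the index is a constant plus a sum of explicit terms, one for each neuron of the last hidden layer. The error is at most $(L-2)N^2+N$. No randomness or limit is involved.
- **The index during training.** When all hidden widths equal $w\to\infty$, we obtain the index up to $o(\sqrt w)$, uniformly in time. Its leading term does not decrease with the loss. Its fluctuation is a Gaussian field, moved by an explicit kernel. For the mean square error (MSE), the result holds on $[0,\infty)$.
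- **The mean-field limit.** The proportion of negative eigenvalues among the non-zero ones stays at $1/2$ in every output scaling short of the mean-field one. In the mean-field scaling we compute the initial slope of the index. It can have either sign: training can create order $w$ negative directions while lowering the loss.

### 1.2 Related works

The closest work is Jacot et al. (2020), which gives the limits of $\mathrm{Tr}\,S^k$ and an upper bound on the rank of $S$. There the widths go to infinity one after another, while here they grow together. Dyer & Gur-Ari (2020) estimate the moments of the Hessian by diagrammatic methods.

Pennington & Bahri (2017) relate the index to the loss in a random matrix model of shallow networks. The jamming argument of Geiger et al. (2019) and Spigler et al. (2019) assumes that a positive fraction of the eigenvalues of $S$ are negative. They support this for ReLU by flipping the sign of the output weights, a symmetry that we also use. These works take $N$ comparable to the number of parameters, a regime that we do not treat.

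Singh et al. (2021) obtain rank formulas for the Hessian of linear networks. Liu et al. (2022) show that overparametrized losses are typically non-convex in every neighborhood of a minimizer, which gives one negative eigenvalue. More recent work concerns near-zero eigenvalues and symmetries (Kühn & Rosenow, 2026; Arjevani, 2026), and spectral transitions along the training of two-layer networks in high dimension (Montanari & Wang, 2026). We know of no earlier limit theorem for the index of a nonlinear deep network along training.

Our proofs borrow two standard devices. One is the layerwise expression of second derivatives, familiar from optimal control and Hessian-vector products (Dunn & Bertsekas, 1989; Pearlmutter, 1994). The other is Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011).

## 2 Setup

We use the NTK parametrization of Jacot et al. (2018), with $L\ge3$, widths $n_0,\dots,n_{L-1}$ and $n_L=1$:
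$$\alpha^{(0)}(x)=x,\qquad \tilde\alpha^{(\ell+1)}=n_\ell^{-1/2}W^{(\ell)}\alpha^{(\ell)}+\beta b^{(\ell)},\qquad \alpha^{(\ell+1)}=\sigma(\tilde\alpha^{(\ell+1)}),\qquad f_\theta=\tilde\alpha^{(L)}.$$
Here $\beta\ge0$, and the parameters are initially iid $\mathcal N(0,1)$. The inputs $x_1,\dots,x_N$ are fixed and $Y=(f_\theta(x_i))_i$. All limits are taken as $n_1=\dots=n_{L-1}=w\to\infty$. The symbols $O_P$ and $o_P$ denote bounds in probability, and $\odot$ is the entrywise product.

We store the signals in matrices with one column per datapoint. The $i$-th column of $h^\ell$ is $h_i^\ell=\tilde\alpha^{(\ell)}(x_i)$, and that of $z^\ell$ is $z_i^\ell=(n_\ell^{-1/2}\alpha^{(\ell)}(x_i),\beta)$. Thus $h^{\ell+1}=\bar W^\ell z^\ell$ with $\bar W^\ell=(W^{(\ell)},b^{(\ell)})$. The backward signals are
$$q^L=(1,\dots,1),\qquad p^\ell=n_{\ell+1}^{-1/2}(W^{(\ell)})^Tq^{\ell+1},\qquad q^\ell=\sigma'(h^\ell)\odot p^\ell .$$
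We write $m=\mathrm{rank}\,z^0$, which does not depend on $\theta$.

**Definition 1.** A parameter $\theta$ is *regular* if $z^\ell$ and $q^{\ell+1}$ have rank $N$ for $1\le\ell\le L-2$.

### 2.1 Hessian and training

The cost is $C(Y)=\frac1N\sum_ic_i(Y_i)$, with each $c_i$ strictly convex and twice continuously differentiable. As in Jacot et al. (2020), we require $\nabla C$ to be bounded on sublevel sets (BGOSS). The MSE and the binary cross-entropy qualify.

For $r\in\mathbb R^N$, let $S_r=\sum_ir_i\nabla^2_\theta f_\theta(x_i)$. The Hessian of the loss is $H=I+S_r$, where $r=\nabla C(Y)$ is the *residual* and $I\succeq0$ has rank at most $N$. Writing $\mathrm{ind}$ for the number of negative eigenvalues, we have
$$\mathrm{ind}\,S_r-N\le\mathrm{ind}\,H\le\mathrm{ind}\,S_r. \tag{2.1}$$
We take $r$ in $\mathcal R=(\mathbb R\setminus\{0\})^N$, because a datapoint with $r_i=0$ drops out of $S_r$. Since $S_{-r}=-S_r$, results on the index also count the positive eigenvalues.

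Following Jacot et al. (2020), we allow any training direction $D(t)\in\mathbb R^N$:
$$\partial_t\theta=\sum_kD_k(t)\nabla_\theta f_\theta(x_k). \tag{2.2}$$
Gradient flow is the case $D=-\nabla C(Y)$.

### 2.2 Gram matrices

The limiting Gram matrices start from $\tilde\Sigma^{(1)}=\tilde\Theta^{(1)}=(z^0)^Tz^0$. With $\xi\sim\mathcal N(0,\tilde\Sigma^{(\ell)})$, they continue as
$$\tilde\Sigma^{(\ell+1)}_{ik}=\mathbb E[\sigma(\xi_i)\sigma(\xi_k)]+\beta^2,\qquad \dot\Sigma^{(\ell+1)}_{ik}=\mathbb E[\sigma'(\xi_i)\sigma'(\xi_k)],$$
$$\tilde\Theta^{(\ell+1)}=\tilde\Sigma^{(\ell+1)}+\tilde\Theta^{(\ell)}\odot\dot\Sigma^{(\ell+1)}.$$
We write $\tilde\Theta=\tilde\Theta^{(L)}$. For the last hidden layer we write $\Sigma_*=\tilde\Sigma^{(L-1)}$ and $\Theta_*=\tilde\Theta^{(L-1)}$.

Two assumptions are in force throughout.

**(A1)** $\sigma\in C^2(\mathbb R)$, the derivatives $\sigma'$ and $\sigma''$ are bounded, and $\sigma'>0$. There is a finite set $Z$ such that, on each component of $\mathbb R\setminus Z$, $\sigma''$ does not vanish and the function
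$$\kappa=(\sigma')^2/\sigma''$$
is strictly monotone.

**(A2)** $\tilde\Sigma^{(2)}$ is positive definite.

For softplus, tanh and arctan, $\kappa(u)$ equals $e^u$, $-1/\sinh 2u$ and $-1/(2u)$ respectively, so (A1) holds. Assumption (A2) is the usual non-degeneracy condition on the data (see Carvalho et al., 2025).

### 2.3 The matrix of a neuron

The *state* of neuron $j$ of the last hidden layer is $\omega^j=(a^j,\xi^j)\in\mathbb R\times\mathbb R^N$. Here $a^j$ is its output weight and $\xi^j$ is the $j$-th row of $h^{L-1}$. To a state we attach the symmetric matrix of size $N+1$
$$M_r(a,\xi)=\begin{pmatrix}a\,\mathrm{diag}(r\odot\sigma''(\xi))&r\odot\sigma'(\xi)\\ (r\odot\sigma'(\xi))^T&0\end{pmatrix},\qquad \psi_r=\mathrm{ind}\,M_r-\frac{N+1}2 .$$

Let $\mathcal Z$ be the set of states for which $a=0$ or some $\xi_i\in Z$. Outside $\mathcal Z$, the diagonal block is invertible and its Schur complement is $-a^{-1}r^T\kappa(\xi)$. Hence $M_r$ is invertible outside the closed null set $\mathcal Z_r=\mathcal Z\cup\{r^T\kappa(\xi)=0\}$, and there
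$$\psi_r(a,\xi)=-\tfrac12\,\mathrm{sgn}(a)\,\chi_r(\xi),\qquad \chi_r(\xi)=\sum_i\mathrm{sgn}\big(r_i\kappa(\xi_i)\big)-\mathrm{sgn}\Big(\sum_ir_i\kappa(\xi_i)\Big). \tag{2.3}$$

## 3 Main Theorems

### 3.1 The index during training

Define
$$\iota=m+(L-3)N+\frac{N+1}2,\qquad J_t(r)=\frac{\mathrm{ind}\,S_r(\theta(t))-\iota w}{\sqrt w}.$$
With $\xi\sim\mathcal N(0,\Sigma_*)$, define a kernel between residuals and datapoints by
$$K_k(r)=-\frac1{\sqrt{2\pi}}\,\mathbb E\Big[\chi_r(\xi)\Big(\sigma(\xi_k)+\sigma'(\xi_k)\,(\Theta_*\Sigma_*^{-1}\xi)_k-(\Theta_*)_{kk}\,\sigma''(\xi_k)\Big)\Big]. \tag{3.1}$$
The vector $K(r)\in\mathbb R^N$ is bounded and continuous on $\mathcal R$. It depends only on the direction of $r$.

**Theorem 1.** *Let $w\to\infty$.*

*(i) The pair $(J_0,Y(0))$ converges in law, for the uniform norm on $\mathcal R$, to a centered Gaussian pair $(J,Y_\infty)$. The field $J$ is continuous on $\mathcal R$, the covariance of $Y_\infty$ is $\tilde\Sigma^{(L)}$, and*
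$$\mathbb E[J(r)J(r')]=\tfrac14\,\mathbb E[\chi_r(\xi)\chi_{r'}(\xi)],\qquad \mathbb E[J(r)Y_{\infty,k}]=-\tfrac1{\sqrt{2\pi}}\,\mathbb E[\chi_r(\xi)\sigma(\xi_k)].$$

*(ii) For any deterministic sequence $R$ with $1\le R=o(\sqrt w)$,*
$$\sup\Big|J_t(r)-J_0(r)-K(r)^T\!\int_0^tD(s)\,ds\Big|=o_P(R).$$
*The supremum is over all $r\in\mathcal R$, and all training directions $D$ and times $t$ with $\int_0^t|D(s)|\,ds\le R$.*

*Proof.* By Lemma 1 in Appendix C, with probability tending to one, all the parameters in question are regular. Theorem 2 below then gives, uniformly in $r$, $D$ and $t$,
$$J_t(r)=w^{-1/2}\sum_{j=1}^w\psi_r(\omega^j(t))+O(w^{-1/2}).$$
Propositions 2 and 3 in Appendix D describe this sum at initialization and during training. ∎

For gradient flow, part (ii) is the integrated form of
$$\partial_tJ_t(r)=-K(r)^T\nabla C .$$
This is the counterpart for the index of the equation for $G$. Evaluating the field at the current residual gives the index of $H$.

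**Corollary 1.** *Under gradient flow, let $r(t)=\nabla C(Y(t))$. Uniformly over the times $t\in[0,T]$ at which $r(t)\in\mathcal R$,*
$$\mathrm{ind}\,H(t)=\iota w+\sqrt w\,\Big[J_0(r(t))+K(r(t))^T\tilde\Theta^{-1}\big(Y(t)-Y(0)\big)\Big]+o_P(\sqrt w).$$
*For the MSE, the interval may be taken to be $[0,\infty)$. At any finitely many fixed times, the brackets converge jointly in law. Their limit is obtained by replacing $J_0$ with $J$, and $Y(t)$ with the solution of $\partial_tY=-\tilde\Theta\nabla C(Y)$ started at $Y_\infty$.*

*Proof.* The loss decreases and $Y(0)=O_P(1)$, so BGOSS gives $\int_0^T|r|=O_P(1)$. We can therefore apply Theorem 1(ii) with a large constant $R$. By Lemma 1, the NTK Gram matrix is $\tilde\Theta+o_P(1)$ along the path, and $\tilde\Theta\succ0$ by Appendix A. Hence $\int_0^tD=\tilde\Theta^{-1}(Y(t)-Y(0))+o_P(1)$, and (2.1) gives the expansion.

For the MSE, let $\lambda$ be the least eigenvalue of $\tilde\Theta$. With probability tending to one, $|r(t)|\le e^{-\lambda t/(2N)}|r(0)|$ for as long as $\int_0^t|r|\le R$. If $R>2N|r(0)|/\lambda$, this bound holds forever, so $\int_0^\infty|r|=O_P(1)$.

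By Gronwall's lemma, $Y(\cdot)$ converges jointly with $J_0$ to the stated solution. At a fixed time this solution has a density, being a diffeomorphic image of $Y_\infty$. Each $c_i'$ has at most one zero, so the limiting residual lies in $\mathcal R$ almost surely. The continuous mapping theorem concludes. ∎

Thus about $\iota w$ negative eigenvalues remain however small the loss becomes. They shrink with the residual, but their number depends on the residual only through its direction.

### 3.2 Reduction to the last hidden layer

The main ingredient of Theorem 1 is deterministic. It holds for arbitrary widths, and its proof uses only that $\sigma\in C^2$ and $\sigma'\ne0$.

**Theorem 2** (proved in Appendix B). *For every regular $\theta$ and every $r\in\mathcal R$,*
$$\mathrm{ind}\,S_r=m\,n_1+N\sum_{\ell=2}^{L-2}n_\ell+\sum_{j=1}^{n_{L-1}}\mathrm{ind}\,M_r(\omega^j)-\varepsilon,\qquad 0\le\varepsilon\le(L-2)N^2 .$$

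The proof takes the variations of the pre-activations as coordinates, which splits $S_r$ into one quadratic form per neuron. A neuron that feeds a wide layer has enough outgoing weights to absorb its $\sigma''$ term, and its form is then exactly balanced. A neuron of the last hidden layer has a single outgoing weight, so an imbalance remains.

**Remark 1.** Each $M_r$ has eigenvalues of both signs, since it has a zero diagonal entry in a non-zero row. Applying Theorem 2 to $r$ and $-r$ shows that the numbers of positive and negative eigenvalues of $S_r$ differ by at most $(N-1)n_{L-1}+(L-2)N^2$. For $N=1$ they differ by at most $L-2$, although $\mathrm{Tr}\,S$ has a non-degenerate limit. The trace and the index therefore measure different asymmetries.

**Remark 2.** Suppose that $\sigma$ and the $c_i$ are real analytic. Then gradient flow is analytic in time, and so are the residuals and the Gram determinants in Definition 1. If these are non-zero at time $0$, Theorem 2 applies at all times outside a discrete set, at finite width and however far the parameters move.

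### 3.3 Mean-field limit

Divide the output by $\gamma\in[1,\sqrt w]$ and multiply the learning rate by $\gamma^2$. Training is then (2.2) with $D=-\gamma r$ and $r=\nabla C(Y/\gamma)$, and (2.1) still holds. The mean-field scaling is $\gamma=\sqrt w$. Let $\bar y$ solve $\partial_t\bar y=-\tilde\Theta\nabla C(\bar y)$ with $\bar y(0)=0$, and put $\bar r(t)=\nabla C(\bar y(t))$.

**Corollary 2.** *If $1\ll\gamma\ll\sqrt w$ and $\bar r(t)\in\mathcal R$, then in probability*
$$\frac{\mathrm{ind}\,H(t)-\iota w}{\gamma\sqrt w}\to K(\bar r(t))^T\tilde\Theta^{-1}\bar y(t).$$
*If $\gamma=\sqrt w$ and $r_0=\nabla C(0)\in\mathcal R$, then for every $\epsilon>0$,*
$$\lim_{t\downarrow0}\ \limsup_{w\to\infty}\ \mathbb P\Big(\Big|\frac{\mathrm{ind}\,H(t)-\iota w}{wt}+K(r_0)^Tr_0\Big|>\epsilon\Big)=0 .$$

*Proof.* Since $Y(0)/\gamma\to0$, BGOSS bounds $|r|$ by a constant $c_0$ with probability tending to one. Also $\sup|J_0|=O_P(1)$ by Theorem 1(i).

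For the first claim, apply Theorem 1(ii) with $R$ a constant multiple of $\gamma$. Lemma 1 and Gronwall's lemma give $Y/\gamma\to\bar y$.

If the second claim failed, it would fail along a sequence of pairs $(t,w)$ with $t\to0$ and $t\sqrt w\to\infty$. Take $R=c_0t\sqrt w$. By Lemma 1, $Y(s)/\sqrt w\to0$ uniformly on $[0,t]$, so $r(s)\to r_0$ uniformly. Theorem 1(ii) gives $J_t(r(t))/(t\sqrt w)\to-K(r_0)^Tr_0$, a contradiction. ∎

Jacot et al. (2020) suggest recognizing the active regime by $\|S\|_F\gg\|I\|_F$. The rescaling multiplies this ratio by $\gamma$, so it is already large for $1\ll\gamma\ll\sqrt w$, where the NTK is still fixed. The index distinguishes these cases. It is $\iota w+o_P(w)$ for all $\gamma\ll\sqrt w$, and it moves by order $w$ at $\gamma=\sqrt w$ whenever $K(r_0)^Tr_0\ne0$.

### 3.4 The field $J$

The trace of $S_r$ is linear in $r$. The index is much less regular. For $r,r'$ in the same orthant, let $d(r,r')$ be the probability that the random hyperplane $\kappa(\xi)^\perp$ separates them.

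**Proposition 1.** *For $r,r'$ in the same orthant, $\mathbb E[(J(r)-J(r'))^2]=d(r,r')$. Along the segment $r_s=(1-s)r+sr'$, the process $J(r_s)-J(r)$ is a Brownian motion run with the clock $d(r,r_s)$. Conditionally on $Y_\infty$, the variance of $J(r)-J(r')$ is $d(r,r')-O(d(r,r')^{3/2})$.*

*Proof.* Within an orthant, only the last term of $\chi_r$ depends on $r$. So $\frac12|\chi_r-\chi_{r'}|$ is almost surely the indicator of separation, which gives the variance. The hyperplane almost surely crosses a segment at most once, so increments over disjoint intervals are uncorrelated, hence independent. Finally, Hölder's inequality bounds the covariance of an increment with $Y_\infty$ by $O(d^{3/4})$. ∎

This is Chentsov's (1957) construction of Lévy's Brownian field, with a law on hyperplanes determined by the nonlinearity. For tanh and $N\ge2$, the vector $\kappa(\xi)$ has a positive continuous density on $\mathcal R$. Hence $d(r(t),r(t+s))$ is at least of order $s$ whenever the direction of the residual turns at non-zero speed. At such times the limiting index has increments at least of order $\sqrt s$ in mean square, although the training dynamics is differentiable and noiseless.

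### 3.5 The kernel $K$

The quantity $-K(r)^Tr$ is the rate at which the motion of the parameters changes the index. Both signs occur, at every depth. Let $N\ge2$.

**Softplus.** Suppose that all $r_i$ have the same sign. Since $\kappa>0$, the function $\chi_r$ is the constant $(N-1)\,\mathrm{sgn}(r_1)$. The last two terms of (3.1) cancel by Gaussian integration by parts, so
$$-K(r)^Tr=\frac{N-1}{\sqrt{2\pi}}\sum_k|r_k|\,\mathbb E[\sigma(\xi_k)]>0 .$$
With the MSE and positive labels, mean-field training therefore begins by creating order $w$ negative eigenvalues.

**Tanh.** Take $\beta=0$ and orthogonal non-zero inputs, so that $\Sigma_*$ and $\Theta_*$ are diagonal. The factor multiplying $\chi_r$ in (3.1) is then an odd function $\mu_k(\xi_k)$ with the sign of $\xi_k$. Put $s_i=\mathrm{sgn}(r_i\xi_i)$ and $s=-\mathrm{sgn}(r^T\kappa(\xi))$, so that $\chi_r=s-\sum_is_i$. By independence of the $\xi_i$,
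$$-K(r)^Tr=-\frac1{\sqrt{2\pi}}\sum_k\mathbb E\big[(1-ss_k)\,|r_k\mu_k(\xi_k)|\big]<0 ,$$
because $s\ne s_k$ with positive probability. Here training removes negative eigenvalues.

## 4 Conclusion

Up to an error independent of the width, the imbalance between the positive and negative eigenvalues of the Hessian comes from the last hidden layer. In the NTK limit this imbalance has order $\sqrt w$. It is described by a Gaussian field and a linear kernel equation, as the trace of $S$ is, but it depends on the residual as a Brownian field.

The limit theorems assume one output, an increasing nonlinearity and a fixed dataset. In the mean-field scaling, the index formula applies at every regular parameter, but we have identified the limit only to first order in time. Definition 1 requires widths of at least about $N$, and narrower networks remain open.

## A Preliminaries

For $v\in\mathbb R^w$, put $\|v\|_k=(w^{-1}\sum_j|v_j|^k)^{1/k}$. The Euclidean norm is $|\cdot|$. At initialization we use the bound $\|\bar W^\ell\|_{op}=O_P(\sqrt w)$ and two known results.

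**(F1)** (Yang, 2020a.) At any depth, in probability,
$$(z^\ell)^Tz^\ell\to\tilde\Sigma^{(\ell+1)},\qquad w^{-1}(q^\ell)^Tq^\ell\to\dot\Sigma^{(\ell+1)}\odot\dots\odot\dot\Sigma^{(L)}\qquad(1\le\ell\le L-1).$$
Hence the NTK Gram matrix, which equals $\sum_{\ell=0}^{L-1}[(z^\ell)^Tz^\ell]\odot[(q^{\ell+1})^Tq^{\ell+1}]/n_{\ell+1}$, converges to $\tilde\Theta^{(L)}$.

**(F2)** (Yang, 2020b, Theorem 2.10.) Start from the columns of $h^1$, the hidden biases and the output weights. Build a vector $v\in\mathbb R^w$ by a fixed finite sequence of operations, each of which is a polynomially bounded coordinatewise map, or a multiplication by some $w^{-1/2}W^{(\ell)}$ with $1\le\ell\le L-2$ or by its transpose. Then $\|v\|_k$ converges almost surely to a finite limit for every $k$.

The limits in (F1) are positive definite, for the matrices $q^\ell$ when $\ell\ge2$. Indeed, let $\xi$ be a non-degenerate Gaussian vector and let $\phi$ be continuous and non-constant. If $\sum_i u_i\phi(\xi_i)=0$ almost surely, then the sum vanishes identically, which forces $u=0$. Starting from (A2) and taking $\phi=\sigma$ and $\phi=\sigma'$, we get $\tilde\Sigma^{(\ell)}\succ0$ for $\ell\ge2$ and $\dot\Sigma^{(\ell)}\succ0$ for $\ell\ge3$. The Schur product theorem handles the products, and $\tilde\Theta\succeq\tilde\Sigma^{(L)}\succ0$.

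We also need uniformity in $r$. Call a jointly measurable family $(\phi_r)_{r\in\mathcal R}$ a *sign class* if it has two properties:

- its values lie in a fixed finite set;
- for each point $\zeta$, the value $\phi_r(\zeta)$ depends on $r$ only through the signs of a bounded number of linear forms in $r$, which may depend on $\zeta$.

An arrangement of $O(n)$ hyperplanes in $\mathbb R^N$ has $O(n^N)$ faces. So a sign class has $O(n^N)$ restrictions to any $n$ points, and it is a bounded VC class. Let $\zeta^1,\dots,\zeta^w$ be iid with law $\pi_w$.

**(F3)** (Relative VC inequality; Boucheron et al., 2005, Theorem 5.1, applied to the non-zero level sets.) If $\sup_r\pi_w(\phi_r\ne0)=O(\rho)$, then
$$\sup_r\Big|\frac1w\sum_j\phi_r(\zeta^j)-\mathbb E\phi_r\Big|=O_P\Big(\sqrt{\frac{\rho\log w}w}+\frac{\log w}w\Big).$$
The class may depend on $w$. For $\rho\ge w^{-1/2}$, the right side is $o_P(\rho)$.

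**(F4)** (van der Vaart & Wellner, 1996, §2.8.) If the class is fixed and $\pi_w\to\pi$ in total variation, then $w^{-1/2}\sum_j(\phi_r(\zeta^j)-\mathbb E\phi_r)$ converges in law for the uniform norm. The limit is the centered Gaussian field with covariance $\mathrm{Cov}_\pi(\phi_r,\phi_{r'})$, and its paths are continuous for the $L^2(\pi)$ distance.

## B The index formula

*Proof of Theorem 2.*

**The second variation.** Fix a direction $\delta=(\delta\bar W^\ell)_\ell$. Let dots denote derivatives at $s=0$ along $\theta+s\delta$. Then $\dot h^1=\delta\bar W^0z^0$ and $\ddot h^1=0$. With $\sigma'$ and $\sigma''$ evaluated at $h^\ell$,
$$\dot h^{\ell+1}=\delta\bar W^\ell z^\ell+n_\ell^{-1/2}W^{(\ell)}(\sigma'\odot\dot h^\ell), \tag{B.1}$$
$$\ddot h^{\ell+1}=n_\ell^{-1/2}\Big[2\,\delta W^{(\ell)}(\sigma'\odot\dot h^\ell)+W^{(\ell)}(\sigma''\odot\dot h^\ell\odot\dot h^\ell)+W^{(\ell)}(\sigma'\odot\ddot h^\ell)\Big].$$
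Put $u^\ell=n_{\ell+1}^{-1/2}(\delta W^{(\ell)})^Tq^{\ell+1}$. Pair column $i$ of the second equation with $n_{\ell+1}^{-1/2}q_i^{\ell+1}$. Its last term becomes $n_\ell^{-1/2}\langle q_i^\ell,\ddot h_i^\ell\rangle$, so the sum over $\ell$ telescopes:
$$\delta^TS_r\delta=\sum_{\ell=1}^{L-1}n_\ell^{-1/2}\sum_{j=1}^{n_\ell}Q_{\ell j}\big(\dot h^\ell_{j\cdot},\,u^\ell_{j\cdot}\big), \tag{B.2}$$
where
$$Q_{\ell j}(v,u)=\sum_ir_i\Big[p^\ell_{ji}\,\sigma''(h^\ell_{ji})\,v_i^2+2\,\sigma'(h^\ell_{ji})\,v_iu_i\Big].$$

**The change of coordinates.** Let $\mathcal V_\ell$ and $\mathcal U_\ell$ be the row spaces of $z^{\ell-1}$ and $q^{\ell+1}$. By regularity:

- $\dim\mathcal V_1=m$, and $\mathcal V_\ell=\mathbb R^N$ for $2\le\ell\le L-1$;
- $\mathcal U_\ell=\mathbb R^N$ for $\ell\le L-2$, and $\mathcal U_{L-1}$ consists of the constant vectors.

The linear map $\mathcal T:\delta\mapsto(\dot h^\ell,u^\ell)_{1\le\ell\le L-1}$ therefore takes values in $E=\bigoplus_\ell(\mathcal V_\ell\oplus\mathcal U_\ell)^{n_\ell}$. We claim that its image has codimension at most $(L-2)N^2$.

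By (B.1), $\mathcal T$ has the same kernel as $\mathcal T':\delta\mapsto(\delta\bar W^{\ell-1}z^{\ell-1},u^\ell)_\ell$. The map $\mathcal T'$ also takes values in $E$, and it is a direct sum over the weight matrices. Its summands for $\delta\bar W^0$ and $\delta\bar W^{L-1}$ are onto.

For $1\le\ell\le L-2$, consider the map $X\mapsto(Xz^\ell,X^Tq^{\ell+1})$ on $n_{\ell+1}\times(n_\ell+1)$ matrices. Its kernel has dimension $(n_{\ell+1}-N)(n_\ell+1-N)$, so its image has codimension $N^2$. The corresponding summand of $\mathcal T'$ is obtained by rescaling the second component and deleting its bias row, which cannot increase the codimension. This proves the claim.

By (B.2), $S_r$ is the pullback by $\mathcal T$ of the direct sum of the forms $n_\ell^{-1/2}Q_{\ell j}$. Pulling back by a surjection preserves the index. Restricting to a subspace of codimension $c$ lowers it by an amount between $0$ and $c$. Hence
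$$0\le\sum_{\ell,j}\mathrm{ind}\,Q_{\ell j}-\mathrm{ind}\,S_r\le(L-2)N^2 .$$

**The neurons.** Let $\ell\le L-2$. Since $r_i\sigma'\ne0$, the substitution
$$u_i'=r_i\Big[\sigma'(h^\ell_{ji})\,u_i+\tfrac12\,p^\ell_{ji}\,\sigma''(h^\ell_{ji})\,v_i\Big]$$
is an automorphism of $\mathcal V_\ell\oplus\mathbb R^N$. It turns $Q_{\ell j}$ into $2\langle v,u'\rangle$, whose index is $\dim\mathcal V_\ell$.

For $\ell=L-1$, we have $p^\ell_{ji}=a^j$ and $u$ is a constant vector. So the matrix of $Q_{\ell j}$ is $M_r(\omega^j)$. ∎

## C The motion of the last hidden layer

Fix $1\le R=o(\sqrt w)$ and put $\rho=R/\sqrt w$. All statements below are uniform over $D$ and $t$ with $\int_0^t|D|\le R$. We write $B_0=R^{-1}\int_0^tD$, so that $|B_0|\le1$.

Let $a$ be the vector of output weights, and let $\partial_\theta h_i^\ell$ be the Jacobian of $h_i^\ell$. Define the velocities $V^\ell_{ik}=\sqrt w\,(\partial_\theta h_i^\ell)\nabla_\theta f_\theta(x_k)\in\mathbb R^w$. Along (2.2),
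$$\partial_th_i^\ell=w^{-1/2}\sum_kD_kV^\ell_{ik},\qquad \partial_ta=w^{-1/2}\sum_kD_k\,\sigma(h_k^{L-1}). \tag{C.1}$$
By (B.1), $V^1_{ik}=\langle z_i^0,z_k^0\rangle q_k^1$, and for $\ell\le L-2$,
$$V^{\ell+1}_{ik}=\langle z_i^\ell,z_k^\ell\rangle\,q_k^{\ell+1}+w^{-1/2}W^{(\ell)}\big(\sigma'(h_i^\ell)\odot V^\ell_{ik}\big). \tag{C.2}$$

**Lemma 1.** *With probability tending to one, every $\theta(t)$ is regular. Its NTK Gram matrix is $\tilde\Theta+o_P(1)$. Moreover,*
$$\omega^j(t)=\omega^j(0)+\rho\,v^j+e^j,\qquad v^j=\Big(B_0^T\sigma(\xi^j),\ \big(\textstyle\sum_kB_{0,k}(V^{L-1}_{ik})_j\big)_{i\le N}\Big),$$
*where $\xi^j$ and $V^{L-1}$ are taken at initialization. The fraction of neurons with $|e^j|>\rho^{5/4}$ is $O_P(\rho^{5/4})$.*

*Proof.* At initialization, the vectors $h_i^\ell$, $p_i^\ell$ and $V^\ell_{ik}$ have $\|\cdot\|_{16}=O_P(1)$ by (F2). For $V^\ell_{ik}$, first expand (C.2) as a linear combination of vectors covered by (F2). Its coefficients are scalar products of columns of the matrices $z$, which are $O_P(1)$.

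Let $c_1=1+\|\tilde\Theta\|_{op}^{1/2}$, and take any $\theta$ with $|\theta-\theta(0)|\le c_1R$. Write $\Delta$ for the change of a quantity from initialization. We have $w^{-1/2}\|\Delta\bar W^\ell\|_{op}\le c_1\rho$ and $\|\Delta a\|_2\le c_1\rho$. Since $\sigma$ is Lipschitz, the forward recursion gives
$$\|\Delta h_i^\ell\|_2+|\Delta z_i^\ell|=O_P(\rho).$$

Since $\sigma'$ is bounded and Lipschitz, Hölder's inequality gives, for any $v$,
$$\|v\odot\Delta\sigma'(h_i^\ell)\|_2\le\|v\|_{16}\,\|\Delta\sigma'(h_i^\ell)\|_{16/7}=\|v\|_{16}\,O_P(\rho^{7/8}).$$
We use this in the identity $\Delta(\sigma'\odot v)=\sigma'\odot\Delta v+v(0)\odot\Delta\sigma'$, which needs the 16th moment of $v$ only at initialization. Going down the backward recursion and then up (C.2), we obtain
$$\|\Delta q_i^\ell\|_2+\|\Delta V^\ell_{ik}\|_2=O_P(\rho^{7/8})$$
uniformly on the ball.

The Gram matrices in (F1) therefore change by $o_P(1)$ on the ball. This gives regularity and the estimate on the NTK there. It also gives $|\partial_t\theta|\le(c_1-\frac12)|D|$ with probability tending to one, so the paths stay in the ball.

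Integrating (C.1) now yields $w^{-1}\sum_j|e^j|^2=O_P(\rho^{15/4})$. Markov's inequality bounds the stated fraction by $O_P(\rho^{15/4-5/2})$. ∎

The velocities of different neurons are dependent, because they share the lower layers. The next lemma confines this dependence to finitely many coefficients. For $\zeta=(a,\xi,g)\in\mathbb R\times\mathbb R^N\times\mathbb R^{N^2}$ and $B=(B_0,B_1,B_2,B_3)$, define the vector field
$$v_B(\zeta)=\big(B_0^T\sigma(\xi),\ aB_1\sigma'(\xi)+B_2\xi+B_3g\big).$$
We call $\bar W^0,\dots,\bar W^{L-3}$ the *lower parameters*, and put $\Sigma_w=(z^{L-2})^Tz^{L-2}$ at initialization.

**Lemma 2.** *On an enlarged probability space there are vectors $g^j\in\mathbb R^{N^2}$ with the following properties. Given the lower parameters, the triples $\zeta^j=(a^j,\xi^j,g^j)$ are iid with law $\mathcal N(0,1)\otimes\mathcal N(0,\Sigma_w)\otimes\mathcal N(0,\mathrm{Id})$. For all $j$ we have $v^j=v_B(\zeta^j)$, where the matrices $B_1,B_2,B_3$ do not depend on $j$ and satisfy*
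$$B_1=\Theta_*\,\mathrm{diag}(B_0)+o_P(1),\qquad B_2,B_3=O_P(1).$$

*Proof.* Abbreviate $\bar W=\bar W^{L-2}$, $z=z^{L-2}$, $h=h^{L-1}$, $q=q^{L-1}$ and $V=V^{L-1}$. Let $\Pi_z$ and $\Pi_q$ be the orthogonal projections onto the column spaces of $z$ and $q$. By (C.2),
$$V_{ik}=\langle z_i,z_k\rangle q_k+\bar Wy_{ik},\qquad y_{ik}=\big(w^{-1/2}\sigma'(h_i^{L-2})\odot V_{ik}^{L-2},\,0\big).$$

Let $\mathcal F$ be generated by the lower parameters, $a$, $\bar W\Pi_z$ and $\Pi_q\bar W\Pi_z^\perp$. The first three determine $h$ and $q$, and all four determine $\bar W^Tq$. The vector $y_{ik}$ is a function of $\bar W^Tq$ and the lower parameters, so it is $\mathcal F$-measurable. Given $\mathcal F$, the remaining block $\Pi_q^\perp\bar W\Pi_z^\perp$ is still standard Gaussian on its subspace.

Choose an $\mathcal F$-measurable matrix $U$ with $N^2$ orthonormal columns, orthogonal to $z$, whose span contains all the vectors $\Pi_z^\perp y_{ik}$. With $W'$ an independent copy of $\bar W$, put $g=(\Pi_q^\perp\bar W+\Pi_qW')U$. This is a standard Gaussian matrix independent of $\mathcal F$, and its rows $g^j$ give the stated law. Moreover,
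$$\bar Wy_{ik}=\bar W\Pi_zy_{ik}+\Pi_q(\bar W-W')\Pi_z^\perp y_{ik}+gU^Ty_{ik}.$$
So $V_{ik}$ lies in the column space of $(q,h,g)$. The $j$-th row of this matrix is $(a^j\sigma'(\xi^j),\xi^j,g^j)$, which gives $v^j=v_B(\zeta^j)$.

By the law of large numbers, $w^{-1}(q,h,g)^T(q,h,g)$ converges to the invertible block diagonal matrix $\mathrm{diag}(\dot\Sigma^{(L)},\Sigma_*,\mathrm{Id})$. Since $\|V_{ik}\|_2=O_P(1)$, all the coefficients of $V_{ik}$ are $O_P(1)$. Its coefficients on $q$ are $(q^Tq)^{-1}q^TV_{ik}+o_P(1)$.

To identify them, write $V_{ik}=T_{ik}q_k$ with $T_{ik}=(\partial_\theta h_i)(\partial_\theta h_k)^T$. This matrix does not depend on $a$, and $\|T_{ik}\|_{op}=O_P(1)$ by (B.1). The quantity $w^{-1}q_l^TT_{ik}q_k$ is a quadratic form in $a$ with conditional variance $O_P(1/w)$. Hence
$$w^{-1}q_l^TV_{ik}=w^{-1}\sum_j\sigma'(\xi^j_l)\,\sigma'(\xi^j_k)\,(T_{ik})_{jj}+o_P(1).$$

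Each $(T_{ik})_{jj}$ is an NTK entry of a network of depth $L-1$, so it tends to $(\Theta_*)_{ik}$ by (F1). These entries are identically distributed and bounded by $\|T_{ik}\|_{op}$. Their average absolute deviation from the limit is therefore $o_P(1)$. It follows that $w^{-1}q^TV_{ik}=(\Theta_*)_{ik}\,w^{-1}q^Tq_k+o_P(1)$, which gives the formula for $B_1$. ∎

## D Counting the sign changes

The function $\psi_r$ is locally constant outside $\mathcal Z_r$, so only neurons near this set matter. Let $U_r(s)$ be the set of states within distance $s$ of $\mathcal Z_r$ in the maximum norm.

**Lemma 3.** *The volume of $U_r(s)$ inside any unit cube is $O(s)$, uniformly in the cube and in $r\in\mathcal R$. The indicators of $\{(\omega,s):\omega\in U_r(s)\}$ form a sign class. So do the functions $\psi_r$ on the complement of $\mathcal Z$.*

*Proof.* The states within distance $s$ of $\mathcal Z$ occupy volume $O(s)$ and do not depend on $r$. For any other state, the cube of radius $s$ around $\xi$ lies in one of the finitely many components of $(\mathbb R\setminus Z)^N$.

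On such a component, (A1) gives a vector $\tau\in\{\pm1\}^N$ such that $F(\xi)=r^T\kappa(\xi)$ is strictly increasing in each $\tau_i\xi_i$. The vector $\tau$ is determined by the signs of the $r_i$. The state lies in $U_r(s)$ exactly when
$$F(\xi-s\tau)\le0\le F(\xi+s\tau).$$
Each line parallel to $\tau$ contains at most one zero of $F$ in the component, so it meets this set in length $O(s)$. Fubini's theorem gives the volume bound.

The displayed condition involves only signs of linear forms in $r$. The same is true of $\psi_r$, by the Schur complement computation of Section 2.3. ∎

For the next lemma, let $\Sigma_w\to\Sigma_*$ be a deterministic sequence. Let $\zeta^j=(\omega^j,g^j)$ be iid with the Gaussian law $\pi_w$ of Lemma 2. For a vector field $v=(v_a,v_\xi)$, define the Gaussian divergence
$$\partial^*v=a\,v_a+\xi^T\Sigma_w^{-1}v_\xi-\mathrm{div}_\omega v .$$

**Lemma 4.** *Let $w^{-1/2}\le\rho\to0$. Uniformly over $r\in\mathcal R$, over $B$ in a bounded set, and over all vectors $e^j$ with $|e^j|\le\rho^{5/4}$,*
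$$\frac1w\sum_j\Big[\psi_r\big(\omega^j+\rho v_B(\zeta^j)+e^j\big)-\psi_r(\omega^j)\Big]=\rho\,\mathbb E[\psi_r\,\partial^*v_B]+o_P(\rho).$$

*Proof.* Summing the bound of Lemma 3 over unit cubes against the Gaussian density gives
$$\pi_w\big(\omega\in U_r(s(1+|\zeta|)),\ |\zeta|\ge A\big)\le s\,\epsilon(A), \tag{D.1}$$
uniformly in $r$ and in large $w$. Here $\epsilon(0)<\infty$ and $\epsilon(A)\to0$ as $A\to\infty$.

*Truncation.* Let $\varphi_A$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on $\{|\zeta|\le A\}$, with gradient bounded by $1$. We have $|v_B(\zeta)|=O(1+|\zeta|)$. So replacing $v_B$ by $\varphi_Av_B$ changes the $j$-th term only if $\zeta^j$ lies in the event of (D.1), with $s$ a fixed multiple of $\rho$. By Lemma 3 and (F3), the average changes by at most $O(\rho\,\epsilon(A))+o_P(\rho)$.

*A fixed field.* Fix $B$ and put $v=\varphi_Av_B$, which is $C^1$ with compact support. For small $\rho$, the map $(\omega,g)\mapsto(\omega+\rho v,g)$ is a diffeomorphism. By the change of variables formula and the uniform continuity of $\partial^*v$, the image of $\pi_w$ has density
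$$1+\rho\,\partial^*v+o(\rho) \tag{D.2}$$
with respect to $\pi_w$, with a uniform remainder.

The functions $\phi_r(\zeta)=\psi_r(\omega+\rho v(\zeta))-\psi_r(\omega)$ therefore have mean $\rho\,\mathbb E[\psi_r\,\partial^*v]+o(\rho)$, uniformly in $r$. Outside a null set that does not depend on $r$, they form a sign class. They vanish unless $\omega\in U_r(\rho\sup|v|)$, which has probability $O(\rho)$. By (F3), their empirical mean is $\rho\,\mathbb E[\psi_r\,\partial^*v]+o_P(\rho)$, uniformly in $r$.

*All fields.* Take a finite $\eta$-net of the bounded set. Replacing $B$ by a nearest net point $B'$, and $e^j$ by $0$, moves each argument by at most $s=c_A\eta\rho+\rho^{5/4}$, where $c_A$ depends only on the cutoff. This changes the $j$-th term only if
$$\omega^j+\rho\,(\varphi_Av_{B'})(\zeta^j)\in U_r(s).$$
By (D.1) and (D.2), this event has probability $O(s)$. By (F3) and a union bound over the net, the average changes by $O(c_A\eta\rho)+o_P(\rho)$.

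Finally, $\mathbb E[\psi_r\,\partial^*(\varphi_Av_B)]$ is Lipschitz in $B$. It converges to $\mathbb E[\psi_r\,\partial^*v_B]$ as $A\to\infty$, uniformly in $r$, $B$ and large $w$. Let $w\to\infty$, then $\eta\to0$, then $A\to\infty$. ∎

In the two propositions below we condition on the lower parameters. By (F1) and the subsequence criterion, we may then treat $\Sigma_w$ as a deterministic sequence tending to $\Sigma_*$.

**Proposition 2.** *At initialization, the field $w^{-1/2}\sum_j\psi_r(\omega^j)$ and the vector $Y(0)$ converge jointly to the Gaussian pair of Theorem 1(i).*

*Proof.* The states are conditionally iid, and their law converges in total variation. By (2.3), $\psi_r$ is almost everywhere odd in $a$, so it has mean zero. Lemma 3 and (F4) give the convergence of the field. The map $r\mapsto\psi_r$ is continuous from $\mathcal R$ to $L^2$ because $\mathcal Z_r$ is null, so the limit is continuous.

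We also have $Y_k(0)=w^{-1/2}\sum_ja^j\sigma(\xi^j_k)+\beta b^{(L-1)}$. The multivariate Lindeberg theorem gives the joint finite-dimensional limits, and tightness of each component gives joint convergence. The covariances follow from (2.3) and $\mathbb E|a|=\sqrt{2/\pi}$. ∎

**Proposition 3.** *Uniformly over $r\in\mathcal R$ and over $D,t$ with $\int_0^t|D|\le R$,*
$$w^{-1/2}\sum_j\big[\psi_r(\omega^j(t))-\psi_r(\omega^j(0))\big]=K(r)^T\!\int_0^tD+o_P(R).$$

*Proof.* Use the representation of Lemmas 1 and 2. Since $\psi_r$ is bounded, resetting $e^j$ to $0$ whenever $|e^j|>\rho^{5/4}$ changes the left side by $O_P(\sqrt w\,\rho^{5/4})=o_P(R)$.

The coefficients $B$ are $O_P(1)$. Lemma 4 is uniform in $B$ and in the $e^j$, so it applies although these depend on the sample. The left side is therefore $R\,\mathbb E[\psi_r\,\partial^*v_B]+o_P(R)$, where the expectation is over $\zeta$ with $B$ held fixed. Now
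$$\partial^*v_B=a\Big[B_0^T\sigma(\xi)+\xi^T\Sigma_w^{-1}B_1\sigma'(\xi)-\sum_k(B_1)_{kk}\,\sigma''(\xi_k)\Big]+\Big[\xi^T\Sigma_w^{-1}(B_2\xi+B_3g)-\mathrm{Tr}\,B_2\Big].$$
The second bracket does not depend on $a$, so it is orthogonal to $\psi_r$. In the first bracket, substitute $B_1=\Theta_*\mathrm{diag}(B_0)+o_P(1)$ and let $\Sigma_w\to\Sigma_*$. Together with (2.3) and (3.1), this gives
$$\mathbb E[\psi_r\,\partial^*v_B]=K(r)^TB_0+o_P(1)$$
uniformly in $r$. Since $RB_0=\int_0^tD$, the proposition follows. ∎
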